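# A short proof of Leeb's finite-sample bound for estimating the out-of-sample prediction error

Claude

*Autonomous unpublished manuscript*

In Gaussian regression with random design, Leeb (2008) proved that a variant of generalized cross-validation is close to the conditional prediction error of least squares, except with exponentially small probability. The fitted model may be wrong, and its dimension may be comparable to the sample size. We give a short, self-contained proof of this theorem, which also doubles the exponent in the bound. The reciprocal of the prediction error is a diagonal entry of a uniformly random projection, so a single chi-squared computation controls both the estimator and its target. Leeb's uniform results on model selection follow as corollaries.

## 1. Introduction

To choose among very many fitted models, one needs an estimate of each model's predictive performance that is only very rarely far off. The main result of Leeb (2008), Theorem 3.2 of that paper, gives such a guarantee. Let a model $m$ with $|m|<n-1$ regressors be fitted by least squares to a Gaussian sample of size $n$. Write $\rho^2(m)$ for its conditional mean squared prediction error, $\hat\rho^2(m)$ for Leeb's estimator of that error, and $\sigma^2(m)$ for the variance of the response given the regressors in $m$ (see Section 2 for definitions). The theorem states that, for every $\epsilon>0$,

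$$
P\big(|\hat\rho^2(m)-\rho^2(m)|>\epsilon\big)\le 4\exp\left[-n\Big(1-\frac{|m|}{n}\Big)\Psi\Big(\frac{\epsilon}{2\sigma^2(m)}\Big(1-\frac{|m|}{n}\Big)\Big)\right], \tag{1}
$$

where $\Psi(t)=(t/(1+t))^2/8$. Here and below, such bounds are read as zero if $\sigma^2(m)=0$. Our aim is a simpler proof of (1).

### 1.1. Existing arguments

The only earlier proof of (1) that we know of is the original one. It starts from Theorem 1.3 of Breiman and Freedman (1983), by which $\rho^2(m)/\sigma^2(m)-1$ is distributed as a ratio of independent chi-squared variables. Two Chernoff optimizations bound the tails of this ratio in terms of a two-parameter rate function (Lemma A.1 of Leeb (2008)). Two more bound the tails of the residual sum of squares in terms of a second rate function (Lemma A.2). The resulting four-term bound (Proposition A.4) is reduced to (1) by a three-part calculus lemma, which compares the left and right branches of each rate function, compares the two functions with each other, and bounds one of them from below (Lemma A.3). Leeb (2009) obtains a relative-error bound for models with an intercept, again from a representation of Breiman–Freedman type and Chernoff's method.

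### 1.2. A shorter approach

We work with $1/\rho^2(m)$ instead of $\rho^2(m)$. Append the standardized estimation error to the design matrix as an extra row. Then $\sigma^2(m)/\rho^2(m)$ is a diagonal entry of the residual projection of the enlarged design. By rotation invariance, it becomes a chi-squared variable after multiplication by an independent factor, and Jensen's inequality removes that factor at no cost. Finally, we measure deviations by the intervals $[1/(1+t),1+t]$, which are preserved by taking reciprocals.

This dispenses with the Breiman–Freedman theorem, with the tail bounds for a ratio, and with the comparison of rate functions. What remains is one matrix identity, one Chernoff bound and one elementary integral.

The ingredients have precedents. The centering constant $\mu$ below, and the plan of comparing $\hat\rho^2(m)$ and $\rho^2(m)$ with it separately, are Leeb's. Proposition 3.1(ii) is a reformulation of the Breiman–Freedman law. Mourtada (2019, Theorem 2) uses the same Sherman–Morrison identity as we do to express the *expected* excess risk through the leverage of an additional observation. In our argument the additional row is built from the noise, so that the identity holds sample by sample. For random projections, the tail bound (6) is contained in Lemma 2.2 of Dasgupta and Gupta (2003), where it comes from a two-parameter Chernoff optimization like Leeb's; see Henzi and Dümbgen (2023) for sharper bounds. Averaging out an independent Gaussian radius by Jensen's inequality is a standard device. None of these results is assumed in our proof.

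### 1.3. Outline of this paper

Section 2 fixes the notation. Section 3.1 contains the finite-sample statements, and Section 3.2 their consequences for model selection. Proofs are in the Appendix. The complete proof of (1) consists of Lemma A.1 and the proofs of Proposition 3.1 and Theorem 3.2.

## 2. Setting of the analysis

We use the Gaussian setting of Leeb (2008, Section 3). Let

$$
y=\sum_{j=1}^\infty x_j\beta_j+u, \tag{2}
$$

where $u,x_1,x_2,\dots$ are centered and jointly Gaussian and the series converges in $L^2$. The error $u$ is independent of the $x_j$ and may have variance zero. Every finite subvector of $x=(x_j)_{j\ge1}$ has a positive definite covariance matrix. The sample $(Y,X)$ consists of $n$ independent copies of $(y,x)$.

A model $m$ is a set of $|m|<n-1$ regressors, and $\sigma^2(m)\le \operatorname{Var}[y]$ is the non-random conditional variance of $y$ given these regressors. When $m$ is fixed, we write

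$$
k=|m|,\qquad d=n-k\ge2 .
$$

Regressing $Y$ on the columns of $X$ that belong to $m$ gives a coefficient sequence $\tilde\beta(m)$, padded with zeros, and a residual sum of squares $\mathrm{RSS}(m)$. For a further independent copy $(y^{(f)},x^{(f)})$ of $(y,x)$, the conditional and unconditional prediction errors are

$$
\rho^2(m)=E\big[(y^{(f)}-x^{(f)\prime}\tilde\beta(m))^2\,\big|\,Y,X\big],\qquad R^2(m)=E[\rho^2(m)].
$$

Leeb's estimator, generalized cross-validation and the $S_p$ criterion are, respectively,

$$
\hat\rho^2(m)=\frac{\mathrm{RSS}(m)}{d}\,\frac{n+1}{d+1},\qquad
\mathrm{GCV}(m)=\frac{\mathrm{RSS}(m)}{d}\,\frac{n}{d},\qquad
S_p(m)=\frac{\mathrm{RSS}(m)}{d}\,\frac{n-1}{d-1}.
$$

If $\sigma^2(m)=0$, then $y$ is a linear function of the regressors in $m$, and least squares recovers this function almost surely. The five quantities just defined then vanish almost surely, and the bounds below are trivial. We therefore assume $\sigma^2(m)>0$ whenever we consider a single model.

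## 3. Theoretical analysis

### 3.1. Finite-sample results

Fix $m$ and set

$$
\mu=\sigma^2(m)\,\frac{n+1}{d+1},\qquad J_t=\Big[\frac1{1+t},\,1+t\Big]\quad(t>0).
$$

The interval $J_t$ is closed under taking reciprocals and has length at most $2t$. Our first result puts $\hat\rho^2(m)/\mu$ and $\mu/\rho^2(m)$ on the same footing.

**Proposition 3.1.** *Let $W\sim\chi^2_{n+1}/(n+1)$ be independent of the sample. Then*

$$
\text{(i)}\quad \frac{\hat\rho^2(m)}{\mu}\sim\frac{\chi^2_d}{d},
\qquad\qquad
\text{(ii)}\quad \frac{\mu}{\rho^2(m)}\,W\sim\frac{\chi^2_{d+1}}{d+1}.
$$

Since $E[W]=1$, both ratios inherit the Chernoff bound of a normalized chi-squared variable (Lemma A.1). This gives the main result.

**Theorem 3.2.** *For every $t>0$, the ratios $\hat\rho^2(m)/\mu$ and $\rho^2(m)/\mu$ both lie in $J_t$, except on an event of probability at most $4e^{-2d\Psi(t)}$. Consequently, for every $\epsilon>0$,*

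$$
P\big(|\hat\rho^2(m)-\rho^2(m)|>\epsilon\big)\le 4\exp\left[-2n\Big(1-\frac{|m|}{n}\Big)\Psi\Big(\frac{\epsilon}{2\sigma^2(m)}\Big(1-\frac{|m|}{n}\Big)\Big)\right]. \tag{3}
$$

*In particular, (1) holds.*

The spare factor 2 in the exponent is enough to absorb the differences between the three criteria and between the two prediction errors. Let $\Delta(m)$ be the largest minus the smallest of

$$
\rho^2(m),\quad R^2(m),\quad \hat\rho^2(m),\quad \mathrm{GCV}(m),\quad S_p(m).
$$

**Corollary 3.3.** *The right-hand side of (1) also bounds $P(\Delta(m)>\epsilon)$. Hence, if $\mathcal M_n$ is a finite, non-empty family of models, $r_n=\max_{m\in\mathcal M_n}|m|/n$, and $\operatorname{Var}[y]\le c$ for some $c\in(0,\infty)$, then*

$$
P\Big(\max_{m\in\mathcal M_n}\Delta(m)>\epsilon\Big)\le 4\,\#\mathcal M_n\exp\left[-n(1-r_n)\Psi\Big(\frac{\epsilon(1-r_n)}{2c}\Big)\right]. \tag{4}
$$

This contains Corollary 3.3 of Leeb (2008), with the same constants.

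### 3.2. Approximation results

Because (4) covers all five quantities at once, it yields every variant of Theorem 3.4 and Corollary 3.5 of Leeb (2008) in one step.

**Corollary 3.4.** *For each $n$, let $\mathcal M_n$ and $r_n$ be as in Corollary 3.3, and suppose that*

$$
a_n=\sqrt{\frac{\log(\#\mathcal M_n+1)}{n(1-r_n)^3}}\longrightarrow0 .
$$

*Let $\hat m_n$ be a measurable minimizer of $\mathrm{GCV}$ over $\mathcal M_n$, and fix $c\in(0,\infty)$. Then each of*

$$
\max_{m\in\mathcal M_n}\Delta(m),\qquad
\rho^2(\hat m_n)-\min_{m\in\mathcal M_n}\rho^2(m),\qquad
|\mathrm{GCV}(\hat m_n)-\rho^2(\hat m_n)| \tag{5}
$$

*is $O_p(a_n)$, uniformly over the processes (2) with $\operatorname{Var}[y]\le c$. One may replace $\mathrm{GCV}$ throughout by $S_p$ or $\hat\rho^2$, and $\rho^2$ by $R^2$.*

## Appendix: Proofs

### A.1. An auxiliary result

**Lemma A.1.** *Let $V$ and $W$ be independent non-negative random variables with $E[W]=1$ and $VW\sim\chi^2_\nu/\nu$. Then $P(V\notin J_t)\le2e^{-2\nu\Psi(t)}$ for every $t>0$.*

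**Proof.** Let $a$ be either endpoint of $J_t$, and put $\lambda=(\nu/2)(1-1/a)<\nu/2$. Since $\lambda$ has the sign of $a-1$, the variable $V$ falls outside $J_t$ on the side of $a$ exactly when $\lambda(V-a)>0$. Markov's inequality, Jensen's inequality applied to $V=E[VW\mid V]$, and the chi-squared moment generating function give

$$
\begin{aligned}
P\big(\lambda(V-a)>0\big)&\le e^{-\lambda a}E[e^{\lambda V}]\le e^{-\lambda a}E[e^{\lambda VW}]\\
&=e^{-\lambda a}(1-2\lambda/\nu)^{-\nu/2}=e^{-(\nu/2)(a-1-\log a)} .
\end{aligned} \tag{6}
$$

For both endpoints,

$$
a-1-\log a=\int_1^a\frac{s-1}{s}\,ds\ \ge\ \frac{(a-1)^2}{2\max(1,a)}\ \ge\ \frac{t^2}{2(1+t)^2}=4\Psi(t).
$$

Adding the two tail probabilities proves the lemma. $\square$

### A.2. Proofs of main results

**Proof of Proposition 3.1.** Let $z$ be the vector of the $k$ regressors in $m$. By joint normality, $y-z'\theta$ is $N(0,\sigma^2(m))$ and independent of $z$ for some $\theta$. An invertible linear change of $z$ does not alter predictions, and rescaling $y$ does not alter the ratios in (i) and (ii). We may therefore assume that $z\sim N(0,I_k)$ and $\sigma^2(m)=1$. Then $Y=Z\theta+v$, where all entries of the $n\times k$ matrix $Z$ and of the $n$-vector $v$ are independent standard normals. Almost surely, $M=Z'Z$ is invertible. (If $k=0$, products involving empty matrices are zero.)

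Given $Z$, the residual vector is the projection of $v$ onto a subspace of dimension $d$. Hence $\mathrm{RSS}(m)\sim\chi^2_d$, which is (i).

For (ii), put $g=M^{-1/2}Z'v$. Given $Z$, this vector is $N(0,I_k)$, so it is standard normal and independent of $Z$. The least-squares estimate of $\theta$ has error $M^{-1}Z'v=M^{-1/2}g$, and therefore

$$
\rho^2(m)=1+g'M^{-1}g .
$$

Place the row $g'$ on top of $Z$ to obtain an $(n+1)\times k$ matrix $Z_+$ of independent standard normals. Let $Q=I_{n+1}-Z_+(Z_+'Z_+)^{-1}Z_+'$, an orthogonal projection of rank $d+1$. Since $Z_+'Z_+=M+gg'$ and $(M+gg')M^{-1}g=\rho^2(m)\,g$, we have

$$
Q_{11}=1-g'(M+gg')^{-1}g=1-\frac{g'M^{-1}g}{\rho^2(m)}=\frac1{\rho^2(m)} .
$$

Now let $w\sim N(0,I_{n+1})$ be independent of the sample, and compute the law of $w'Qw$ in two ways. Given $Q$, it is $\chi^2_{d+1}$. Given $w$, it is the law of $\|w\|^2Q_{11}$, because $OZ_+\sim Z_+$, and hence $OQO'\sim Q$, for every fixed orthogonal matrix $O$. Thus $\|w\|^2/\rho^2(m)\sim\chi^2_{d+1}$, which is (ii) with $W=\|w\|^2/(n+1)$. $\square$

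**Proof of Theorem 3.2.** By Proposition 3.1, Lemma A.1 applies to $V=\hat\rho^2(m)/\mu$ with $W=1$ and $\nu=d$, and to $V=\mu/\rho^2(m)$ with $\nu=d+1$. Since $J_t$ is closed under taking reciprocals, the first claim follows. If both ratios lie in $J_t$, then

$$
|\hat\rho^2(m)-\rho^2(m)|\le2t\mu\le2t\,\sigma^2(m)\,n/d .
$$

Taking $t=\epsilon d/(2n\sigma^2(m))$ gives (3). $\square$

This completes the proof of (1). It remains to derive the corollaries.

**Proof of Corollary 3.3.** Take reciprocals and then expectations in Proposition 3.1(ii). Since $E[1/\chi^2_\nu]=1/(\nu-2)$ for $\nu>2$, this gives $R^2(m)=\sigma^2(m)(n-1)/(d-1)$. Each of the five quantities defining $\Delta(m)$ therefore has the form

$$
\sigma^2(m)\,\frac{n+j}{d+j}\,U,\qquad j\in\{-1,0,1\},\quad U\in\Big\{1,\ \frac{\hat\rho^2(m)}{\mu},\ \frac{\rho^2(m)}{\mu}\Big\}.
$$

The ratios $(n+j)/(d+j)$ lie between $n/(d+1)$ and $n/(d-1)$, and hence within a factor $q=d/(d-1)$ of $n/d$.

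Let $t=\epsilon d/(2n\sigma^2(m))$, so that the asserted bound is $4e^{-d\Psi(t)}$. If $dt/(1+t)<4$, then $d\Psi(t)<1/2$ and the bound exceeds one. Otherwise $(1+t)/d\le t/4$, that is, $q(1+3t/4)\le1+t$. By Theorem 3.2 and the inequality $\Psi(3t/4)\ge(9/16)\Psi(t)$, all three values of $U$ lie in $J_{3t/4}$, except with probability at most $4e^{-d\Psi(t)}$. When they do, all five quantities lie in $\sigma^2(m)(n/d)J_t$, an interval of length at most $\epsilon$. This proves the first claim.

Summing over $\mathcal M_n$ gives (4), because $\Psi$ is increasing, $|m|/n\le r_n$ and $\sigma^2(m)\le c$. $\square$

**Proof of Corollary 3.4.** As in Leeb (2008), take $\epsilon=Ka_n$ in (4), with $K>0$ fixed and $K^2\ge128c^2$. Once $Ka_n\le2c$, the argument of $\Psi$ is at most one. Since $\Psi(t)\ge t^2/32$ on $[0,1]$, we then have

$$
P\Big(\max_{m\in\mathcal M_n}\Delta(m)>Ka_n\Big)\le4(\#\mathcal M_n+1)^{1-K^2/(128c^2)}\le 8\cdot2^{-K^2/(128c^2)} .
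$$

The right-hand side depends only on $K$ and $c$ and tends to zero as $K\to\infty$. This settles the first quantity in (5). The third quantity is at most the first. The second is at most twice the first, because for every $m\in\mathcal M_n$,

$$
\rho^2(\hat m_n)\le\mathrm{GCV}(\hat m_n)+\Delta(\hat m_n)\le\mathrm{GCV}(m)+\Delta(\hat m_n)\le\rho^2(m)+\Delta(m)+\Delta(\hat m_n).
$$

The same inequalities hold after the stated replacements. $\square$
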